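# LOGARITHMIC DRIFT OF THE NEURAL TANGENT KERNEL ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far, and in which direction, the Fourier blocks of the Neural Tangent Kernel (NTK) move when a shallow ReLU network of width $m$ is trained on the unit circle from zero biases. The usual prediction is a change of order $1/m$, and the expected initial velocity of the kernel has that order. We prove that the change accumulated by population gradient flow over a fixed time has order $(\log m)/m$, and we give its coefficient in closed form. The logarithm comes from neurons with unusually small input weights. At this order only frequencies $0$ and $1$ change their spectral strength, and both lose strength, in the ratio $2:1$. For the centered model and a finite Fourier target, the kernel also weakens along the slowest component of the target. With probability tending to one, the evolving network then has a higher loss than its frozen linearization at every sufficiently small and every sufficiently large fixed time. Finally, for a target of a single frequency $k\ge2$, we compute the expected change of every spectral strength at the next order, $1/m$. It is positive on frequencies $0$ and $1$, although the target contains neither.

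## 1 INTRODUCTION

A wide network learns each eigenfunction of its tangent kernel at a rate equal to the corresponding eigenvalue (Jacot et al., 2018). On the circle the eigenfunctions of the limiting kernel are Fourier modes, and the decay of the eigenvalues accounts for spectral bias (Basri et al., 2019). At finite width the kernel moves, so these rates change during training.

Anonymous (2027) measure this motion for a one-hidden-layer ReLU network with zero initial biases. They track the *spectral strength* of each frequency, which is the mean of the kernel's quadratic form over that frequency's Fourier modes. The strengths of frequencies $0$ and $1$ grow, even for targets without those frequencies. The evolving network beats its frozen linearization at width 128 and loses to it at width 1024. They also prove that the expected initial velocity of the kernel is independent of the target, is of order $1/m$, and vanishes for the centered model. They leave the accumulated drift open.

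We ask whether the accumulated drift has the same order as the initial velocity. It does not. A neuron whose input weight has norm $\rho$ turns through an angle of order $1/(\rho\sqrt m)$. The first-order effects of these turns cancel between positive and negative output weights, and the second-order effects have size $1/(m\rho^2)$. For a Gaussian vector in the plane, $\mathbb E\rho^{-2}$ diverges logarithmically. Every dyadic range of norms between $m^{-1/2}$ and $1$ therefore contributes equally, and together these ranges dominate the drift.

**Contributions.**

- **The leading term of the drift (Section 4).** We give the coefficient of $(\log m)/m$ for every smooth matrix element of the kernel. For the centered model we also identify the Gaussian fluctuations around it (Theorem 1).
- **A selection rule for spectral strength (Section 5.1).** At leading order only frequencies $0$ and $1$ change strength. In the uncentered model both decrease, for every target (Corollary 2).
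- **A comparison with the frozen kernel (Sections 5.2 and 5.3).** The kernel weakens along the slowest target component, and we compute the resulting excess loss (Corollary 3 and Theorem 4).
- **Growth on absent frequencies (Section 5.4).** For single-frequency targets we compute the expected gain of every strength and prove that frequencies $0$ and $1$ gain (Theorem 5).

## 2 Related work

**Bounds on kernel motion.** For ReLU networks, counting the activation patterns that can change gives a drift of $O(m^{-1/2})$ (Du et al., 2019; Arora et al., 2019). Chaudhari & Moura (2026) obtain the same rate for bias-only training. Lee et al. (2019) observed a rate closer to $1/m$. Huang & Yau (2020) proved that rate as an upper bound, up to powers of $\log m$, for smooth activations. Hanin & Nica (2020) treat one gradient step on a diagonal entry of the ReLU kernel. We use the counting argument as a preliminary estimate, and then determine the exact order and coefficient of the drift over a positive training time.

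**Expansions in the inverse width.** Dyer & Gur-Ari (2020) derive an expected drift of $O(1/m)$ from a conjecture on correlation functions, assuming analyticity in time and an exchange of limits. They write the correction as one term linear and one term quadratic in the residual. Related expansions appear in Roberts et al. (2022), Bordelon & Pehlevan (2022) and Guillen et al. (2026). Our proof has the same two terms, but the quadratic one is not integrable over the initialization. Dyer and Gur-Ari work with finite training sets and without biases, so our theorem does not refute their conjecture as stated. It shows that the $1/m$ law fails in the present model.

**Alignment and moving kinks.** Tangent kernels often align with the task during training (Baratin et al., 2021; Atanasov et al., 2022), although lazy training sometimes performs better in experiments (Geiger et al., 2020). The motion and clustering of ReLU kinks are studied by Maennel et al. (2018) and Williams et al. (2019). The closest result to ours is Appendix D of Anonymous (2027), which differentiates the kernel at time zero by following the endpoints of each activation arc. We take that device from them and apply it along the whole trajectory.

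## 3 Setup and the reference dynamics

### 3.1 Network and gradient flow

Let $\mu$ be the uniform probability measure on the circle. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $H^s$ for the Sobolev spaces. Put $\tilde x(\varphi)=(\cos\varphi,\sin\varphi,1)$. For $z=(w,b)\in\mathbb R^2\times\mathbb R$, let $s_z=(z\cdot\tilde x)_+$ and $h_z=\mathbf 1\{z\cdot\tilde x>0\}$. With $\varepsilon=m^{-1/2}$ and $\theta_i=(a_i,z_i)$, the network is

$$f_\theta=\varepsilon\sum_{i=1}^m a_is_{z_i},\qquad a_i(0)\sim\mathcal N(0,1),\quad w_i(0)\sim\mathcal N(0,I_2),\quad b_i(0)=0, \tag{1}$$

with all draws independent. For a target $y$, the residual is $r_t=y-f_{\theta(t)}$ in the *uncentered* model and $r_t=y-(f_{\theta(t)}-f_{\theta(0)})$ in the *centered* model (Chizat et al., 2019). The loss is $\mathcal L(t)=\frac12\|r_t\|^2$.

For $v\in L^2$ define

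$$G_v(z)=\langle v,s_z\rangle,\qquad N_v(z)=\langle v,h_z\tilde x\rangle\in\mathbb R^3. \tag{2}$$

Then $N_v=\nabla G_v$ away from $z=0$, and gradient flow on all parameters reads

$$\dot a_i=\varepsilon G_{r_t}(z_i),\qquad \dot z_i=\varepsilon a_iN_{r_t}(z_i). \tag{3}$$

When $z_i=0$, we allow $h_{z_i}$ in (3) to be any function with values in $[0,1]$. Absolutely continuous solutions then exist (Filippov, 1988). Our results hold for every measurable choice of solution.

The tangent operator $T_t$ is the symmetric operator with

$$\langle g,T_tg\rangle=\frac1m\sum_{i=1}^m q_g(\theta_i(t)),\qquad q_g(a,z)=G_g(z)^2+a^2|N_g(z)|^2. \tag{4}$$

The chain rule gives $\partial_tr_t=-T_tr_t$ for almost every $t$, since $\dot z_i=0$ almost everywhere on $\{t:z_i(t)=0\}$. The *frozen* loss is $\mathcal L^{\rm fr}(t)=\frac12\|e^{-tT_0}r_0\|^2$.

Let $\mathcal F_j$ be the span of $\cos j\varphi$ and $\sin j\varphi$, with dimension $d_j$ and orthogonal projection $P_j$. The spectral strength of frequency $j$ is $S_j(t)=d_j^{-1}\operatorname{tr}(P_jT_tP_j)$.

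### 3.2 The limiting kernel and two half-circle operators

The limiting operator $T=\mathbb ET_0$ acts on $\mathcal F_k$ as multiplication by $\lambda_k$, where (Anonymous, 2027, Theorem 2)

$$\lambda_0=\frac14+\frac3{\pi^2},\qquad\lambda_1=\frac14+\frac1{\pi^2},\qquad\lambda_k=\begin{cases}\dfrac{k^2+3}{\pi^2(k^2-1)^2},&k\ge2\text{ even},\\[2mm]\dfrac1{\pi^2k^2},&k\ge3\text{ odd}.\end{cases} \tag{5}$$

These numbers are strictly decreasing. The reference residual and its time integral are

$$\bar r_t=e^{-tT}r_0,\qquad R_t=\int_0^t\bar r_s\,ds.$$

At initialization each neuron is active on a half circle. The velocities of its two endpoints are governed by the operators

$$(K_\pm v)(\varphi)=\frac1{2\pi}\int_0^\pi v(\varphi\mp u)(1+\cos u)\,du. \tag{6}$$

For $k\ge0$, the operator $K_+$ multiplies $e^{\mathrm ik\varphi}$ by $\omega_k$, and $K_-$ multiplies it by $\overline{\omega_k}$. Direct integration gives

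$$\omega_0=\frac12,\qquad\omega_1=\frac14-\frac{\mathrm i}\pi,\qquad\omega_k=\begin{cases}-\dfrac{\mathrm ik}{\pi(k^2-1)},&k\ge2\text{ even},\\[2mm]-\dfrac{\mathrm i}{\pi k},&k\ge3\text{ odd}.\end{cases} \tag{7}$$

Write $\nu_k=\operatorname{Re}\omega_k$. Thus $\nu_0=\frac12$, $\nu_1=\frac14$, and $\nu_k=0$ for $k\ge2$.

## 4 The logarithmic drift

Define

$$B(g_1,g_2;u,v)=\frac12\sum_\pm\int\big(g_1\,K_\pm g_2+g_2\,K_\pm g_1\big)\,u\,(K_\pm v)\,d\mu, \tag{8}$$

$$D_t(g_1,g_2)=-\frac3{2\pi^2}\int_0^tB(g_1,g_2;R_s,\bar r_s)\,ds. \tag{9}$$

All limits below are taken as $m\to\infty$, with the target, the test functions and the time horizon fixed.

**Theorem 1** (Drift of the tangent kernel). *Let $y\in H^1$, let $g,g_1,g_2\in C^2$, and let $\tau<\infty$.*

*(a) In both models,*

$$\sup_{t\le\tau}\Big|\langle g_1,(T_t-T_0)g_2\rangle-\frac{\log m}m\,D_t(g_1,g_2)\Big|=O_{\mathbb P}\Big(\frac{\sqrt{\log m}}m\Big).$$

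*(b) In the centered model $D_t$ is deterministic, and*

$$\mathbb E\langle g_1,(T_t-T_0)g_2\rangle=\frac{\log m}m\,D_t(g_1,g_2)+O\Big(\frac1m\Big).$$

*(c) In the centered model,*

$$\frac{m\langle g,(T_t-T_0)g\rangle-D_t(g,g)\log m}{\sqrt{\log m}}\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\frac{15}2\|\Lambda\|^2\Big),$$

*where $\Lambda(\psi)=\frac1\pi\sum_\pm\big(g\cdot K_\pm g\cdot K_\pm R_t\big)(\psi\pm\frac\pi2)$.*

The proof is in Appendices A and B. Since $D_t=O(t^2)$ as $t\to0$, the logarithm cannot be seen in the initial velocity.

## 5 Strength, target direction, and loss

### 5.1 Only two frequencies change strength

**Corollary 2** (Selection rule). *In both models, for $y\in H^1$, $t>0$ and $j\ge0$,*

$$S_j(t)-S_j(0)=-\frac{3\nu_j}{4\pi^2}\Big(\|P_0R_t\|^2+\frac12\|P_1R_t\|^2\Big)\frac{\log m}m+O_{\mathbb P}\Big(\frac{\sqrt{\log m}}m\Big). \tag{10}$$

*The leading term vanishes for $j\ge2$. In the uncentered model, for every such target, $S_0(t)<S_0(0)$ and $S_1(t)<S_1(0)$ with probability tending to one, and the ratio of the two decreases converges in probability to $2$.*

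Anonymous (2027) hypothesize that the bias and the input embedding single out frequencies $0$ and $1$. Corollary 2 confirms that exactly these two are singled out at leading order. The sign, however, is opposite to the one they observe at moderate width.

### 5.2 The kernel weakens along the slowest target component

The strength averages over a plane, so it misses any change of trace zero within that plane. In this subsection and the next, the model is centered and

$$y=\sum_{k=0}^{k_*}y_k,\qquad y_k\in\mathcal F_k,\qquad y_{k_*}\ne0. \tag{11}$$

**Corollary 3** (Drift in the slowest plane). *Let $g=y_{k_*}/\|y_{k_*}\|$. Then $D_t(g,g)$ is negative and strictly decreasing for $t>0$. If $k_*\ge2$ and $g^\perp$ is a unit vector of $\mathcal F_{k_*}$ orthogonal to $g$, then*

$$D_t(g,g)=-D_t(g^\perp,g^\perp)=-\frac3{4\pi^2}|\omega_{k_*}|^2\,\|P_{k_*}R_t\|^2.$$

For example, training on $c\cos k\varphi$ with $k\ge3$ odd weakens the kernel along $\cos k\varphi$ and strengthens it equally along $\sin k\varphi$. The coefficient $D_t(g,g)$ tends to $-\frac38c^2k^2$ as $t\to\infty$.

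### 5.3 The frozen kernel wins at large width

**Theorem 4** (Excess loss of the evolving network). *For the centered model with target (11) and every $t>0$,*

$$\mathcal L(t)-\mathcal L^{\rm fr}(t)=\Gamma(t)\frac{\log m}m+O_{\mathbb P}\Big(\frac{\sqrt{\log m}}m\Big),\qquad\Gamma(t)=-\int_0^tD_s(\bar r_{2t-s},\bar r_s)\,ds.$$

*Moreover:*

*(a) $\Gamma(t)>0$ for all sufficiently small and all sufficiently large $t$.*

*(b) For every $t>0$, the average of $\Gamma(t)$ over all targets $\sum_k\pm y_k$ is positive. In particular, $\Gamma(t)>0$ for every $t>0$ when $y$ has a single frequency.*

Whenever $\Gamma(t)>0$, the frozen model has the lower loss at time $t$ with probability tending to one. The results of Sections 5.1–5.3 are proved in Appendix C.

### 5.4 Growth on frequencies absent from the target

If the model is centered and $P_0y=P_1y=0$, the leading term of (10) vanishes for every $j$. The expected changes in strength are then $O(1/m)$ by Theorem 1(b). For a single frequency we can compute them.

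**Theorem 5** (Expected gain in strength). *Let the model be centered, let $0\ne y\in\mathcal F_k$ with $k\ge2$, and let $t>0$. Put*

$$\Delta_t=\langle R_t,TR_t\rangle=\frac{(1-e^{-\lambda_kt})^2}{\lambda_k}\|y\|^2.$$

*Then $m\,\mathbb E[S_j(t)-S_j(0)]\to c_{jk}\Delta_t$ for every $j\ge0$, where $c_{jk}$ is as follows.*

| | $k$ even | $k$ odd |
|---|---|---|
| $j=0$ | $\frac14+\frac2{\pi^2}$ | $\frac12+\frac2{\pi^2}+p_{0k}$ |
| $j=1$ | $\frac3{16}+\frac1{\pi^2}$ | $\frac18+\frac2{\pi^2}+p_{1k}$ |
| $j\ge2$ even | $\frac{j^2+2}{\pi^2(j^2-1)^2}$ | $\frac2{\pi^2(j^2-1)^2}+p_{jk}$ |
| $j\ge3$ odd | $\frac1{\pi^2j^2}$ | $\frac2{\pi^2j^2}+p_{jk}$ |

*The constants $p_{jk}$, defined in (29), satisfy $|p_{jk}|\le p_{0k}\le30/k^2$ and $p_{1k}\ge-3/\pi^2$. In particular, $c_{0k}>0$ and $c_{1k}>0$ for every $k\ge2$.*

The proof is in Appendix D. The target sets the size of the gain through $\Delta_t$, which approaches roughly $\pi^2k^2\|y\|^2$. Apart from $p_{jk}$, it affects the distribution of the gain only through the parity of $k$. The target's own frequency receives $c_{kk}=O(k^{-2})$. For even $k$ we have $\sum_jd_jc_{jk}=\frac54$, and frequencies $0$ and $1$ receive the fraction $\frac12+\frac{16}{5\pi^2}\approx0.82$ of this total.

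The expectation cannot be dropped in general. For odd $k$ and $g=1$, the variance in Theorem 1(c) is positive, so the sign of $S_0(t)-S_0(0)$ in a single run is asymptotically a fair coin.

## 6 Discussion and Conclusion

Two effects move the Fourier blocks of the tangent kernel on the circle. The turning of neurons with small input weights acts at order $(\log m)/m$ and slows the learning of the slowest target component. The growth of the weights and biases acts at order $1/m$ and adds strength mainly to frequencies $0$ and $1$.

Our results concern the population loss and fixed times. They do not address finite samples, the loss at convergence, or the advantage of narrow networks. Theorem 5 is proved for single frequencies and not for mixtures. The two orders differ only by a logarithm, and the gain in Theorem 5 grows like $k^2$. We therefore do not expect the decrease in Corollary 2 to be visible at practical widths when the target has substantial high-frequency content.

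The logarithm arises because the initial first-layer parameters lie in a plane. In input dimension three or more $\mathbb E\rho^{-2}$ is finite, and we expect the order $1/m$ to return.

## A Preliminary estimates

Fix $M\ge\|y\|_{H^1}$. Pathwise estimates are made for $t\le\tau$ on the event $\Omega=\{\|r_0\|_{H^1}\le M\}$. Expectations are unconditional. In the centered model $\Omega$ is certain. In the uncentered model $\mathbb E\|f_{\theta(0)}\|_{H^1}^2$ is finite and independent of $m$, so $\mathbb P(\Omega)\to1$ as $M\to\infty$, uniformly in $m$. It is therefore enough to work on $\Omega$.

On $\Omega$ we have $\|r_t\|\le M$ and $\|\bar r_t\|_{H^1}\le M$. Constants $C$ may depend on $M$, $\tau$ and the test functions, and $p$ denotes an absolute exponent. Both may change from line to line.

### A.1 Regular and small neurons

In Appendices A and B, $a_i$ without a time argument denotes the initial value. Write $w_i(0)=\rho_i(\cos\psi_i,\sin\psi_i)$ and $A_i=1+|a_i|+\rho_i$. We drop the index when discussing one neuron.

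Since $\|z\cdot\tilde x\|\le|z|$, we have $|G_v(z)|\le\|v\||z|$ and $|N_v(z)|\le\|v\|$. Hence $|\dot\theta_i|\le\varepsilon M|\theta_i|$, and for some $C_0\ge1$,

$$|\theta_i(t)-\theta_i(0)|\le C_0\varepsilon A_i. \tag{12}$$

Call a neuron *regular* if $\rho\ge8C_0\varepsilon(1+|a|)$, and *small* otherwise. Take $m$ so large that $8C_0\varepsilon\le1$. A regular neuron then satisfies $C_0\varepsilon A\le\rho/4$. In particular $\varepsilon\le\rho$, and $z(t)$ stays in the ball $\mathcal B$ of radius $\rho/4$ about $z(0)$. On this ball $|b|\le|w|/3$.

The variable $\rho$ has density $\rho e^{-\rho^2/2}$ and is independent of $a$. Integrating first in $\rho$ gives

$$\mathbb E[A^p;\text{small}]\le C\varepsilon^2,\qquad\mathbb E[A^p\rho^{-\ell};\text{regular}]\le\begin{cases}C,&0\le\ell<2,\\C\log m,&\ell=2,\\C\varepsilon^{2-\ell},&\ell>2,\end{cases} \tag{13}$$

$$\mathbb E[a^{2n}\rho^{-2};\text{regular}]=\tfrac12\,\mathbb E[a^{2n}]\log m+O(1). \tag{14}$$

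By independence, the two sums

$$X_0=\sum_{\rm small}A_i^2,\qquad X_1=\frac1m\sum_{\rm regular}A_i^p\rho_i^{-3/2} \tag{15}$$

satisfy $\mathbb EX_0^2\le C$ and $\mathbb EX_1^2\le C+C\varepsilon^{-1}/m\le C$.

### A.2 Coarse control of the kernel and the residual

Put $\delta_t=r_t-\bar r_t$.

**Lemma 6.** *There is a function $Z$ of the initialization, with $\mathbb EZ^2\le C$, such that on $\Omega$*

$$\sup_{t\le\tau}\big(\|T_t-T\|_{\rm HS}+\|\delta_t\|\big)\le\varepsilon Z.$$

*Proof.* The operator $T_0$ is an average of $m$ independent copies of an operator with mean $T$, so $\mathbb E\|T_0-T\|_{\rm HS}^2\le C\varepsilon^2$.

By (12), $h_{z_i(t)}(\varphi)$ can differ from its initial value only on the event

$$E_i(\varphi)=\{\rho_i|\cos(\varphi-\psi_i)|\le\sqrt2\,C_0\varepsilon A_i\}.$$

Given $(a_i,\rho_i)$, this event has probability at most $C\varepsilon A_i/\rho_i$. Thus $U(\varphi)=\frac1m\sum_iA_i^2(\varepsilon+\mathbf 1_{E_i(\varphi)})$ satisfies $\mathbb EU(\varphi)^2\le C\varepsilon^2$.

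The integral kernel of $T_t$ is

$$\frac1m\sum_i\Big[s_{z_i(t)}(\varphi)s_{z_i(t)}(\varphi')+a_i(t)^2h_{z_i(t)}(\varphi)h_{z_i(t)}(\varphi')\big(1+\cos(\varphi-\varphi')\big)\Big].$$

It differs from its initial value by at most $C(U(\varphi)+U(\varphi'))$. This proves the operator bound.

Finally, $\partial_t\delta_t=-T_t\delta_t-(T_t-T)\bar r_t$ and $T_t\ge0$. Hence $\|\delta_t\|\le M\int_0^t\|T_s-T\|_{\rm HS}\,ds$. □

## B Proof of the drift law

By polarization we may take $g_1=g_2=g$.

### B.1 Velocity of one neuron

On the cone $\mathcal U=\{|b|<|w|\}$, a neuron is active on an arc $(\varphi^-,\varphi^+)$ centered at the angle of $w$. Put $\kappa=(|w|^2-b^2)^{1/2}$. Differentiating $z\cdot\tilde x(\varphi^\pm)=0$ and then (2) gives

$$\nabla\varphi^\pm=\pm\frac{\tilde x(\varphi^\pm)}\kappa,\qquad\nabla N_g=\frac1{2\pi\kappa}\sum_\pm g(\varphi^\pm)\,\tilde x(\varphi^\pm)\tilde x(\varphi^\pm)^\top. \tag{16}$$

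Define

$$V_v^\pm(z)=N_v(z)\cdot\tilde x(\varphi^\pm)=\frac1{2\pi}\int_{\varphi^-}^{\varphi^+}v(u)\big(1+\cos(u-\varphi^\pm)\big)\,du. \tag{17}$$

By (3), (4) and (16), a regular neuron satisfies $\frac d{dt}q_g(\theta(t))=\varepsilon\Psi(\theta(t);r_t)$, where

$$\begin{gathered}\Psi(a,z;v)=a\,I(z;v)+a^3J(z;v),\\ I=2\big(G_g\,N_g\cdot N_v+G_v|N_g|^2\big),\qquad J=\frac1{\pi\kappa}\sum_\pm g(\varphi^\pm)V_g^\pm V_v^\pm.\end{gathered} \tag{18}$$

At $b=0$ this is equation (62) of Anonymous (2027), whose residual has the opposite sign. The functions $N_v$, $I$ and $J$ are linear in $v$. They are positively homogeneous in $z$, of degrees $0$, $1$ and $-1$.

**Lemma 7.** *Let $z_0=z(0)$, and let $F$ be any of $N_v$, $\rho^{-1}I(\cdot\,;v)$ and $\rho J(\cdot\,;v)$. For $z\in\mathcal B$:*

*(i) $|F(z)|\le C\|v\|$ and $|F(z)-F(z_0)|\le C\|v\|\,(|z-z_0|/\rho)^{1/2}$.*

*(ii) If $v\in H^1$, then $|\nabla F(z)|\le C\|v\|_{H^1}/\rho$ and*

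$$|F(z)-F(z_0)-\nabla F(z_0)(z-z_0)|\le C\|v\|_{H^1}(|z-z_0|/\rho)^{3/2}.$$

*Proof.* By homogeneity take $\rho=1$. On $\mathcal B$ the functions $\varphi^\pm$ and $1/\kappa$ are smooth, with derivatives bounded independently of $z_0$. The vector $N_v$ is the increment between $\varphi^-$ and $\varphi^+$ of a primitive of $v\tilde x/2\pi$. By Cauchy–Schwarz, this primitive has $C^{0,1/2}$ norm at most $C\|v\|$ and $C^{1,1/2}$ norm at most $C\|v\|_{H^1}$. Since $G_v=z\cdot N_v$ and $g\in C^2$, the same bounds hold for $I$ and $J$. □

### B.2 Expansion along the trajectory

Consider a regular neuron. We repeatedly use $\varepsilon\le\rho\le A$. Equation (12) and Lemmas 6 and 7(i) give

$$|\Psi(\theta(t);\delta_t)-\Psi(\theta(0);\delta_t)|\le CA^pZ\varepsilon^{3/2}\rho^{-3/2}. \tag{19}$$

Integrate (3), applying Lemma 7(ii) to $\bar r$ and the bound $|N_{\delta_s}|\le\varepsilon Z$ to $\delta$. This gives

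$$z(t)-z(0)=\varepsilon aN_{R_t}(z(0))+O\big(A^p\varepsilon^2(\rho^{-1}+Z)\big). \tag{20}$$

Let $z_\psi=(\cos\psi,\sin\psi,0)$, and define

$$Q_t(\psi)=\nabla J(z_\psi;\bar r_t)\cdot N_{R_t}(z_\psi).$$

We now expand $\Psi(\theta(t);\bar r_t)$ about $\theta(0)$. The change in $aI$ and the change in the factor $a^3$ contribute $O(A^p\varepsilon/\rho)$. The Taylor remainder of $J$ contributes $O(A^p\varepsilon^{3/2}\rho^{-5/2})$. By (20), the linear term of $J$ contributes $\varepsilon a^4\rho^{-2}Q_t(\psi)$, with error $O(A^p\varepsilon^2\rho^{-2}(\rho^{-1}+Z))$. Adding (19), we obtain

$$\begin{aligned}\Psi(\theta(t);r_t)={}&\Psi(\theta(0);r_t)+\varepsilon a^4\rho^{-2}Q_t(\psi)\\&+O\Big(A^p\big(\varepsilon\rho^{-1}+\varepsilon^{3/2}\rho^{-5/2}+Z\varepsilon^{3/2}\rho^{-3/2}\big)\Big).\end{aligned} \tag{21}$$

### B.3 The angular average

**Lemma 8.** *On $\Omega$ we have $\|Q_t\|_{H^1}\le C$ and $\int Q_t\,d\mu=-\pi^{-2}B(g,g;R_t,\bar r_t)$.*

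*Proof.* At $z_\psi$ the endpoints $\varphi^\pm=\psi\pm\frac\pi2$ are antipodal. The derivative of (17) with respect to the opposite endpoint $\varphi^\mp$ carries the factor $1+\cos\pi=0$. Hence, for continuous $v$, the functions $V_v^\pm(z)$ and $(K_\pm v)(\varphi^\pm(z))$ have the same value and gradient at $z_\psi$. So, to first order at $z_\psi$,

$$J(z;\bar r_t)=\frac1{\pi\kappa}\sum_\pm\Phi_\pm(\varphi^\pm),\qquad\Phi_\pm=g\cdot K_\pm g\cdot K_\pm\bar r_t.$$

In the direction $N_{R_t}(z_\psi)$, the derivative of $\varphi^\pm$ is $\pm(K_\pm R_t)(\varphi^\pm)$ by (16). The derivative of $\kappa$ is $z_\psi\cdot N_{R_t}(z_\psi)=G_{R_t}(z_\psi)$. Therefore

$$Q_t(\psi)=\frac1\pi\sum_\pm\Big[\pm\Phi_\pm'(\varphi^\pm)\,(K_\pm R_t)(\varphi^\pm)-\Phi_\pm(\varphi^\pm)\,G_{R_t}(z_\psi)\Big].$$

Differentiating (6), written as an integral over the half circle, gives

$$\pm(K_\pm v)'(\varphi^\pm)=\frac{v(\varphi^\pm)}\pi-G_v(z_\psi).$$

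Using this with $v=R_t$ to eliminate $G_{R_t}$, we find

$$Q_t(\psi)=\frac1\pi\sum_\pm\Big[\pm\big(\Phi_\pm\cdot K_\pm R_t\big)'-\frac1\pi\Phi_\pm R_t\Big]\Big(\psi\pm\frac\pi2\Big).$$

The derivatives integrate to zero, which gives the stated mean. By (7), $K_\pm$ maps $H^1$ boundedly into $H^2$. Both spaces are algebras, so the norm bound follows. □

### B.4 Summing over neurons

*Proof of Theorem 1.* Define a random function $\Xi\in L^2$ and a random measure $\Pi$ on the circle by

$$\langle\Xi,v\rangle=\varepsilon\sum_{\rm regular}\Psi(\theta_i(0);v),\qquad\int v\,d\Pi=\frac1m\sum_{\rm regular}a_i^4\rho_i^{-2}v(\psi_i).$$

The function $\Psi$ is odd in $a$, while regularity depends on $a$ only through $|a|$. So $\Xi$ is a sum of independent centered terms. Lemma 7(i) and (13) give

$$\mathbb E\,\Xi=0,\qquad\mathbb E\|\Xi\|^2\le C\log m. \tag{22}$$

The angles $\psi_i$ are uniform and independent of $(a_i,\rho_i)$. By (14), $\mathbb E\Pi=(\frac32\log m+O(1))\mu$. Each Fourier coefficient of $\Pi$ has variance at most $m^{-1}\mathbb E[a^8\rho^{-4};\text{regular}]\le C$. Summing against $(1+n^2)^{-1}$ gives $\mathbb E\|\Pi-\mathbb E\Pi\|_{H^{-1}}^2\le C$. Lemma 8 now yields the pathwise estimate

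$$\Big|\int_0^t\!\!\int Q_s\,d\Pi\,ds-D_t(g,g)\log m\Big|\le C\big(1+\|\Pi-\mathbb E\Pi\|_{H^{-1}}\big). \tag{23}$$

No independence between $Q_s$ and $\Pi$ is needed here, so the uncentered model is covered.

Multiply (21) by $\varepsilon$, integrate in time, and sum over regular neurons. By (12), the small neurons change $\sum_iq_g(\theta_i)$ by at most $CX_0$. Hence

$$\sup_{t\le\tau}\Big|m\langle g,(T_t-T_0)g\rangle-D_t(g,g)\log m-\langle\Xi,R_t\rangle\Big|\le CY,$$

where

$$Y=1+\|\Pi-\mathbb E\Pi\|_{H^{-1}}+X_0+\varepsilon Z\|\Xi\|+\varepsilon^{1/2}ZX_1+\frac1m\sum_{\rm regular}A_i^p\big(\rho_i^{-1}+\varepsilon^{1/2}\rho_i^{-5/2}\big).$$

By (13), (15), (22) and Cauchy–Schwarz, $\mathbb EY\le C$. Part (a) now follows from (22). In the centered model $R_t$ is deterministic, so $\mathbb E\langle\Xi,R_t\rangle=0$. This gives (b).

For (c), the terms $a_iI$ contribute a centered variable of bounded variance to $\langle\Xi,R_t\rangle$. Since $J(z_\psi;R_t)=\Lambda(\psi)$, the remaining part is

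$$\varepsilon\sum_{\rm regular}a_i^3\rho_i^{-1}\Lambda(\psi_i).$$

Its variance is $(\frac{15}2\log m+O(1))\|\Lambda\|^2$ by (14). By (13), the fourth moments of its summands add up to at most $Cm\varepsilon^4\varepsilon^{-2}=C$. Lyapunov's central limit theorem applies if $\Lambda\ne0$, and the case $\Lambda=0$ is immediate. □

## C Proofs for the strength and the loss

### C.1 The selection rule

*Proof of Corollary 2.* Let $g$ run over an orthonormal basis of $\mathcal F_j$. By (7), $d_j^{-1}\sum_gg\,K_\pm g$ is the constant function $\nu_j$, and $K_++K_-=P_0+\frac12P_1$. Therefore

$$\frac1{d_j}\sum_gB(g,g;R_s,\bar r_s)=\nu_j\big\langle R_s,(P_0+\tfrac12P_1)\bar r_s\big\rangle=\frac{\nu_j}2\,\frac d{ds}\Big(\|P_0R_s\|^2+\frac12\|P_1R_s\|^2\Big).$$

Theorem 1(a) gives (10).

In the uncentered model, $P_0R_t=\lambda_0^{-1}(1-e^{-\lambda_0t})\langle y-f_{\theta(0)},1\rangle$. The variable $\langle f_{\theta(0)},1\rangle=\varepsilon\sum_ia_i\rho_i/\pi$ converges in law to $\mathcal N(0,2/\pi^2)$. Thus $\|P_0R_t\|^{-1}=O_{\mathbb P}(1)$, and the leading term of (10) dominates the error for $j=0,1$. The ratio is $\nu_0/\nu_1=2$. □

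### C.2 Signs of the form $B$

Let $u\in\mathcal F_j$. The functions $u^2$, $u\,K_\pm u$ and $(K_\pm u)^2$ lie in $\mathcal F_0+\mathcal F_{2j}$. Their means are $\|u\|^2$, $\nu_j\|u\|^2$ and $|\omega_j|^2\|u\|^2$. Hence, for $v\in\mathcal F_l$ with $l\ne j$,

$$B(u,u;v,v)=2\nu_j\nu_l\|u\|^2\|v\|^2\ge0,\qquad B(u,v;u,v)=\big(|\omega_l|^2+\nu_j\nu_l\big)\|u\|^2\|v\|^2\ge0. \tag{24}$$

No $\omega_k$ vanishes, and a product of nonzero trigonometric polynomials is nonzero. So every nonzero trigonometric polynomial $u$ satisfies

$$B(u,u;u,u)=\sum_\pm\|u\,K_\pm u\|^2>0. \tag{25}$$

*Proof of Corollary 3.* For $s>0$, both $R_s$ and $\bar r_s$ are combinations of the $y_k$ with positive coefficients. If $j\ne l$, the frequencies of $y_j\,K_\pm y_l$ lie strictly between $0$ and $2k_*$, so $B(g,g;y_j,y_l)=0$. The terms with $j=l$ are nonnegative by (24), and the term $j=l=k_*$ is positive by (25). This proves the first claim.

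If $k_*\ge2$, then $\nu_{k_*}=0$ and only the last term remains. In this case $g\,K_\pm g$ is a sinusoid of amplitude $|\omega_{k_*}|$, so $B(g,g;g,g)=|\omega_{k_*}|^2$. Integrating in time gives the stated value of $D_t(g,g)$. The trace of $D_t$ on $\mathcal F_{k_*}$ is zero by Section C.1. □

### C.3 Comparison with the frozen dynamics

*Proof of Theorem 4.* By Duhamel's formula,

$$r_t-e^{-tT_0}y=-\int_0^te^{-(t-s)T_0}(T_s-T_0)r_s\,ds.$$

This difference has norm $O_{\mathbb P}(\varepsilon)$ by Lemma 6. Expanding the square in the loss gives

$$\mathcal L(t)-\mathcal L^{\rm fr}(t)=-\int_0^t\big\langle e^{-(2t-s)T_0}y,(T_s-T_0)r_s\big\rangle\,ds+O_{\mathbb P}(\varepsilon^2).$$

Each of $T_s-T_0$, $r_s-\bar r_s$ and $e^{-(2t-s)T_0}y-\bar r_{2t-s}$ has norm $O_{\mathbb P}(\varepsilon)$, uniformly in $s\le t$. We may therefore replace the integrand by $\langle\bar r_{2t-s},(T_s-T_0)\bar r_s\rangle$ at a cost of $O_{\mathbb P}(\varepsilon^2)$. Theorem 1(a), applied to the finitely many pairs $(y_j,y_l)$, gives the expansion.

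(a) As $t\to0$,

$$\Gamma(t)=\frac{t^3}{4\pi^2}B(y,y;y,y)+O(t^4),$$

which is positive for small $t$ by (25). For large $t$, write $\lambda_*=\lambda_{k_*}$ and

$$e^{2\lambda_*t}\,\Gamma(t)=-\sum_{j,l}\int_0^te^{-(\lambda_j-\lambda_*)(2t-s)-(\lambda_l-\lambda_*)s}D_s(y_j,y_l)\,ds.$$

Each $D_s(y_j,y_l)$ converges exponentially fast as $s\to\infty$, and $\lambda_j>\lambda_*$ for $j<k_*$. So all terms stay bounded except the one with $j=l=k_*$. That term equals $-D_\infty(y_{k_*},y_{k_*})\,t+O(1)$, which tends to $+\infty$ by Corollary 3.

(b) By multilinearity, $\Gamma(t)$ is a combination of the numbers $B(y_{j_1},y_{j_2};y_{j_3},y_{j_4})$, with positive coefficients that do not depend on $y$. Averaging over signs keeps only the terms in which each index occurs an even number of times. Since $B$ is symmetric in its first two arguments, these terms are covered by (24) and (25). All are nonnegative and at least one is positive. For a single frequency the average equals $\Gamma(t)$, because $\Gamma$ is even in $y$. □

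## D Expected gain for a single frequency

Throughout this appendix the model is centered, $y\in\mathcal F_k$ with $k\ge2$, $t$ is fixed, and $R=R_t$. The small neurons now contribute at the order we want to compute, so we must follow their trajectories.

### D.1 Strength of one neuron

Let $\alpha\in[0,\pi]$ be half the length of the active arc, and put $\beta=\alpha-\frac\pi2$. On $\mathcal U$ we have $\sin\beta=b/|w|$. Let $\hat s_j$ and $\hat h_j$ be the Fourier coefficients of $s_z$ and $h_z$ about the center of the arc. Thus $\hat h_j=\sin(j\alpha)/(\pi j)$ and $\hat h_0=\alpha/\pi$. Averaging (4) over an orthonormal basis of $\mathcal F_j$ gives $S_j=\frac1m\sum_iq^{(j)}(\theta_i)$, where

$$q^{(j)}=\hat s_j^2+a^2F_j(\alpha),\qquad F_j=\hat h_j^2+\tfrac12\big(\hat h_{j-1}^2+\hat h_{j+1}^2\big).$$

Since $(\hat h_j^2)''=2\pi^{-2}\cos2j\alpha$, we have $F_j''=4\pi^{-2}\cos(2j\alpha)\cos^2\alpha$. The part of $F_j(\frac\pi2+\beta)$ that is even in $\beta$ is therefore $F_j(\frac\pi2)+W_j(\beta)$, where

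$$W_j(\beta)=\frac{4(-1)^j}{\pi^2}\int_0^\beta(\beta-u)\cos(2ju)\sin^2u\,du.$$

In particular,

$$W_0=\frac{\beta^2-\sin^2\beta}{\pi^2},\qquad W_1=\frac{\beta^2-\sin^2\beta-\sin^4\beta}{2\pi^2}.$$

The power series of $\arcsin^2x-x^2$ starts with $x^4/3$ and has nonnegative coefficients. So $(\beta^2-\sin^2\beta)/\sin^4\beta$ lies between $\frac13$ and $\frac{\pi^2}4-1$. Hence

$$|W_j|\le W_0\le\Big(\frac14-\frac1{\pi^2}\Big)\sin^4\beta,\qquad W_1\ge-\frac{\sin^4\beta}{3\pi^2}. \tag{26}$$

Let $\sigma_j$ and $\eta_j$ be the values of $\hat s_j$ and $\hat h_j$ at $|w|=1$, $b=0$:

| | $\sigma_j$ | $\eta_j^2$ | $F_j(\pi/2)$ |
|---|---|---|---|
| $j=0$ | $\frac1\pi$ | $\frac14$ | $\frac14+\frac1{\pi^2}$ |
| $j=1$ | $\frac14$ | $\frac1{\pi^2}$ | $\frac18+\frac1{\pi^2}$ |
| $j\ge2$ even | $\frac{\cos(j\pi/2)}{\pi(1-j^2)}$ | $0$ | $\frac{j^2+1}{\pi^2(j^2-1)^2}$ |
| $j\ge3$ odd | $0$ | $\frac1{\pi^2j^2}$ | $\frac1{\pi^2j^2}$ |

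We have $\partial_b\hat s_j=\hat h_j$, and $\partial_b^2\hat s_j=\cos(j\pi/2)/(\pi|w|)$ at $b=0$. Put $\gamma_j=\eta_j^2+\sigma_j\cos(j\pi/2)/\pi-\sigma_j^2$. Taylor expansion in $b/|w|$ then gives, uniformly on $\mathcal U$,

$$\frac{q^{(j)}(a,z)+q^{(j)}(a,-z)}2=F_j(\tfrac\pi2)\,a^2+\sigma_j^2|z|^2+\gamma_jb^2+a^2W_j(\beta)+O(b^2\sin^2\beta). \tag{27}$$

### D.2 Decoupled neurons

Let $\bar\theta_i$ solve (3) with $\bar r_s=e^{-\lambda_ks}y$ in place of $r_s$, starting from $\theta_i(0)$. The bound (12) also holds for $\bar\theta_i$. Since $\bar r_s$ is a positive multiple of $R$, a change of time maps $[0,t]$ to $[0,1]$ and replaces $\bar r_s$ by $R$. In the variable $\zeta=z/\varepsilon$, the equation becomes

$$a'=\varepsilon^2G_R(\zeta),\qquad\zeta'=aN_R(\zeta),\qquad\zeta(0)=(\zeta_0,0). \tag{28}$$

This system also makes sense for $\varepsilon=0$.

**Lemma 9.** *For almost every $(a(0),\zeta_0)$ and every $\varepsilon\ge0$, the trajectory of $\zeta$ on $[0,1]$ lies in a compact subset of $\mathcal U$, and the solution is unique. If $k$ is even, then $\beta\equiv0$. If $k$ is odd, then $|\zeta|$ is nondecreasing and $|\beta|\le3\pi/(2k)$.*

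*Proof.* Solutions are bounded on $[0,1]$, and the vector field is smooth on $\mathbb R\times\mathcal U$. Let $\psi$ be the current center of the arc. Then $G_R=\hat s_kR(\psi)$, and the last coordinate of $N_R$ is $\hat h_kR(\psi)$.

Let $k$ be even. Then $\eta_k=0$, so the plane $b=0$ is invariant. On this plane

$$|\zeta|'=a\sigma_kR(\psi),\qquad\psi'=a\sigma_k\,\partial_\psi R(\psi)/|\zeta|.$$

Since $\partial_\psi^2R=-k^2R$, the quantity $|\zeta|^{k^2}\partial_\psi R(\psi)$ is conserved. It is nonzero for almost every $\zeta_0$, so $\zeta$ stays away from the origin.

Let $k$ be odd. Then $\sigma_k=0$, so $aG_R$ starts at zero. Its derivative $\varepsilon^2G_R^2+a^2|N_R|^2$ is nonnegative, and it is initially positive for almost every starting point. Thus $aG_R$ is positive and nondecreasing at positive times. Since $R\perp\mathcal F_0+\mathcal F_1$, the function $G_R$ vanishes outside $\mathcal U$, so the trajectory stays in $\mathcal U$. Also $(|\zeta|^2)'=2aG_R\ge0$.

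Finally, for odd $k\ge3$,

$$\hat s_k=\frac{|w|}{\pi k}\int_0^\alpha\sin u\sin ku\,du=\pm\frac{|w|\,\big(k\sin k\beta\cos\beta-\cos k\beta\sin\beta\big)}{\pi k(k^2-1)}.$$

The last bracket is odd in $\beta$, positive for small $\beta>0$, and nonpositive at $\beta=3\pi/(2k)$. It therefore has a zero in $(0,3\pi/(2k)]$. Since $G_R\ne0$ at positive times, $|\beta|$ cannot reach this zero. □

**Lemma 10.** $\mathbb E\big|\sum_i\big(q^{(j)}(\theta_i(t))-q^{(j)}(\bar\theta_i(t))\big)\big|\to0$.

*Proof.* For regular neurons it suffices to treat $q_g$ for each basis function $g$. By Lemma 7(ii), the decoupled vector field has Lipschitz constant at most $C\varepsilon(1+A/\rho)\le C$ on the ball given by (12). Replacing $\bar r$ by $r$ changes this field by at most $C\varepsilon^2ZA$. Gronwall's inequality gives $|\theta-\bar\theta|\le C\varepsilon^2ZA$.

On the same ball, $\Psi(\cdot\,;\bar r_s)$ has Lipschitz constant at most $CA^p\rho^{-2}$. Together with (19), this gives

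$$\Psi(\theta(s);r_s)-\Psi(\bar\theta(s);\bar r_s)=\Psi(\theta(0);\delta_s)+O\big(A^pZ\varepsilon^{3/2}\rho^{-3/2}\big).$$

The sum over regular neurons is thus at most $C\varepsilon Z\|\Xi\|+C\varepsilon^{1/2}ZX_1$ in absolute value. Its expectation tends to zero.

The sum over small neurons is at most $CX_0$ in absolute value. The event $\{Z>\varepsilon^{-1/2}\}$ has probability $O(\varepsilon)$, so it contributes $o(1)$ by Cauchy–Schwarz. On its complement $\sup_s\|\delta_s\|\le\varepsilon^{1/2}$.

Fix rescaled initial data $(a,\zeta_0)$ for which Lemma 9 holds. Near the trajectory with $\varepsilon=0$, the rescaled vector fields of $\theta$ and $\bar\theta$ are $O(\varepsilon^{1/2})$ perturbations of one Lipschitz field. By Gronwall's inequality, both rescaled trajectories converge to that trajectory, uniformly over the other neurons. In these variables $q^{(j)}=\varepsilon^2\hat s_j(\zeta)^2+a^2F_j(\alpha)$, which is continuous there. The difference for one small neuron is therefore bounded by a deterministic function of $(a,\zeta_0)$ that tends to zero almost everywhere and is at most $C(1+|a|)^2$.

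Small neurons have $|\zeta_0|<8C_0(1+|a|)$, and $m$ times the density of $\zeta_0$ is $e^{-\varepsilon^2|\zeta_0|^2/2}/2\pi\le1/2\pi$. Dominated convergence completes the proof. □

### D.3 Size and sign

*Proof of Theorem 5.* By Lemma 10, it suffices to find the limit of $m\,\mathbb E[q^{(j)}(\bar\theta(t))-q^{(j)}(\theta(0))]$ for one decoupled neuron. Since $s_z-s_{-z}=z\cdot\tilde x$ is orthogonal to $R$, the function $G_R$ is even. The map $z\mapsto-z$ thus preserves both the decoupled flow and the initial law. We may therefore replace $q^{(j)}$ by (27).

*Step 1: the weight norms.* Use the time variable $u\in[0,1]$ of (28). As usual for homogeneous networks (Du et al., 2018), $(a^2)'=(|z|^2)'=2\varepsilon aG_R(z)$. This derivative has mean zero at $u=0$, and $(a^2)''=2\varepsilon^2q_R(a,z)$. Hence $m$ times the expected increase of either $a^2$ or $|z|^2$ equals

$$2\int_0^1(1-u)\,\mathbb E\,q_R(a(u),z(u))\,du.$$

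By (12) and dominated convergence, this tends to $\mathbb E\,q_R(\theta(0))=\Delta_t$.

*Step 2: the bias.* For fixed initial $(a,w)$ we have $\beta\to0$ and $b/\varepsilon\to a\eta_kR(\psi)$, with $|b|/\varepsilon\le C_0A$. Hence $m\,\mathbb E[b^2\sin^2\beta]\to0$ and $m\,\mathbb E\,b^2\to\eta_k^2\|R\|^2$. The last limit is $0$ for even $k$ and $\Delta_t$ for odd $k$.

*Step 3: the small neurons.* For even $k$ the term $W_j(\beta)$ vanishes by Lemma 9. Let $k$ be odd. Write $m\,\mathbb E[a^2W_j(\beta)]$ as an integral over $a(0)$ and $\zeta_0$, with weight $e^{-\varepsilon^2|\zeta_0|^2/2}/2\pi$ in $\zeta_0$.

By (12), $|\sin\beta|\le\min(1,CA/|\zeta_0|)$. The Gaussian weight absorbs the powers of $\rho=\varepsilon|\zeta_0|$ that occur in $A$. By (26), the integrand is then dominated by $C(1+|a(0)|)^6\min(1,|\zeta_0|^{-4})$. So we may pass to the limit $\varepsilon=0$ in (28).

In that limit $a$ is constant, and $aR=|a|\Delta_t^{1/2}v$ for some $v\in\mathcal F_k$ with $\lambda_k\|v\|^2=1$. All such $v$ are rotations of one another. Rescale $\zeta$ by $|a|\Delta_t^{1/2}$ and use $\mathbb Ea^4=3$. The limit becomes $p_{jk}\Delta_t$, where

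$$p_{jk}=\frac3{2\pi}\int_{\mathbb R^2}W_j\big(\beta(\zeta(1))\big)\,d\zeta_0,\qquad\zeta'=N_v(\zeta),\quad\zeta(0)=(\zeta_0,0). \tag{29}$$

Collecting the three steps,

$$c_{jk}=F_j(\tfrac\pi2)+\sigma_j^2+\mathbf 1\{k\text{ odd}\}\,(\gamma_j+p_{jk}).$$

The values in Section D.1 now give the table in Theorem 5.

*Step 4: bounds on $p_{jk}$.* In (29), the last coordinate of $\zeta$ moves with speed at most $|\hat h_k|\,\|v\|_\infty\le\|v\|_\infty/(\pi k)=\sqrt2$. Put $L=\sin(3\pi/(2k))$. Lemma 9 gives $|\zeta(1)|\ge|\zeta_0|$ and $|\sin\beta|\le L$. With $x=|\zeta_0|^2/2$, it follows that

$$\sin^2\beta\le\min\Big(L^2,\frac1{(x-1)_+}\Big).$$

Consequently

$$\frac3{2\pi}\int_{\mathbb R^2}\sin^4\beta\,d\zeta_0\le3\int_0^\infty\min\Big(L^4,\frac1{(x-1)_+^2}\Big)dx=3(L^4+2L^2)\le9L^2.$$

By (26),

$$|p_{jk}|\le p_{0k}\le9\Big(\frac14-\frac1{\pi^2}\Big)\Big(\frac{3\pi}{2k}\Big)^2<\frac{30}{k^2},\qquad p_{1k}\ge-\frac{3L^2}{\pi^2}\ge-\frac3{\pi^2}.$$

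For odd $k$ we conclude that $c_{0k}\ge\frac12+\frac2{\pi^2}$ and $c_{1k}\ge\frac18-\frac1{\pi^2}>0$. For even $k$ both entries in the table are positive. □
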